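# Efficient Gaussian Estimators for Heavy-Tailed Nonlinear Estimating Equations: Sharp Exponents in Growing Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Limit theorems for medians of block M-estimators require each block estimate to be very close to normal. We determine how close to normal an estimator can be while remaining nearly efficient. Consider a well-conditioned nonlinear estimating equation in $\mathbb R^d$, with $n$ i.i.d. observations and a starting point in a fixed neighborhood of the root. Suppose the estimating function and its first $s\ge2$ derivatives have bounded directional moments of order $q>2$. We construct a randomized estimator whose full joint law is Gaussian, centered at the root, up to total variation error
$$n^{\gamma}\cdot\sqrt n\,(d/n)^{\min(s,\,q-1)/2}$$
times a constant, for any fixed $\gamma>0$. The Gaussian covariance is reported by the estimator and is asymptotically $1+\eta$ times the sandwich covariance, for any fixed $\eta>0$. For $2\le d\le n$, a minimax lower bound matches this rate, capped at one, apart from $n^\gamma$ and logarithms. The critical dimension is therefore $d=n^{1-1/\min(s,q-1)}$, which is nearly linear when $s$ and $q$ are large.

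## 1. Introduction

Policy optimization with heavy-tailed rewards has renewed interest in robust estimation. The Adaptive Robust Estimator (ARE) of Li et al. (2026) computes an M-estimator on each of $k$ blocks and returns their median. Its central limit theorem assumes that a block estimate is locally normal, with median exactly at the target. This assumption is demanding, because an error of order $k^{-1/2}$ in the block distribution already changes the limit.

The difficulty grows when the target is a policy parameter or a stationary point of a game between agents. Such a target solves a nonlinear equation in many variables. Skewness, heavy tails and curvature all distort the law of the usual estimator, and its normal approximation generally requires $d^2\ll n$ (Portnoy, 1988). Bias reduction passes this barrier for a single smooth functional (Koltchinskii and Zhilova, 2021). It does not address the joint law of all $d$ coordinates.

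This paper asks how nearly Gaussian the whole vector can be made, allowing any estimator and almost no loss of efficiency. Under Assumption 2.1 below, the contributions are:

- An estimator whose conditional law is within total variation distance $Cn^{\gamma}\sqrt n(d/n)^{\min(s,q-1)/2}$ of a Gaussian centered at the root, with a reported and nearly efficient covariance (Theorem 5.1). No symmetry, density or Cramér condition is needed.
- Lower bounds showing that the dependence on both $q$ and $s$ is optimal, jointly in $n$ and $d$, up to $n^\gamma$ and logarithms (Theorem 5.2).
- A limit theorem and a contamination bound for the median of these block estimates, with no normality assumption (Corollary 5.3).

## 2. Methodology

### 2.1 Estimating Equations

Let $X_1,\dots,X_n$ be i.i.d. with unknown law $P$. Let $g(\theta,X)\in\mathbb R^d$ be a known function, $s$ times continuously differentiable in $\theta\in\mathbb R^d$. The target $\theta^*$ is a root of $F(\theta)=\mathbb E g(\theta,X)$. Put
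$$H=\nabla F(\theta^*),\qquad \Sigma=\operatorname{Cov}g(\theta^*,X),\qquad V=H^{-1}\Sigma H^{-\top}.$$
The sandwich matrix $V$ is the classical efficiency bound when $P$ is otherwise unrestricted.

**Assumption 2.1.** For a real $q>2$, an integer $s\ge2$ and a constant $K\ge1$:

1. If $|\theta-\theta^*|\le1$, $0\le a\le s$, and $u_0,\dots,u_a$ are unit vectors, then $\|u_0\cdot\nabla^a g(\theta,X)[u_1,\dots,u_a]\|_{L^q}\le K$.
2. $\|H^{-1}\|\le K$ and $\|\Sigma^{-1}\|\le K$.
3. A point $\theta_{\rm init}$ with $|\theta_{\rm init}-\theta^*|\le1/(8K^2)$ is given.

Mean estimation is the case $g=\theta-X$. The matrix $H$ need not be symmetric, so $g$ may stack the gradient estimates of several agents. By Hölder's inequality, condition 1 holds for reward-weighted scores $g=R\,h(v\cdot\theta)v$ if $h$ and its first $s$ derivatives are bounded, $v$ is sub-Gaussian, and $R$ has a bounded moment of order above $q$.

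### 2.2 Measuring Normality

An estimator returns $\widehat\theta$ and a covariance matrix $\widehat V$, possibly using randomness. Its *normality error* is
$$\mathcal D=\mathbb E\, d_{\rm TV}\Big(\operatorname{Law}(\widehat\theta\mid\widehat V),\ \mathcal N(\theta^*,\widehat V/n)\Big).$$
Every confidence set that is exact for a Gaussian observation with known covariance has coverage error at most $\mathcal D$ when applied to $(\widehat\theta,\widehat V/n)$. The benchmark rate is
$$\mathcal R_{n,d}=\sqrt n\,(d/n)^{\beta/2},\qquad \beta=\min(s,q-1).$$

### 2.3 Notation

The indices of a tensor are called *legs*. For a tensor $A$ with at least two legs, $\|A\|_\flat$ is the largest operator norm among the matrices obtained by splitting its legs into two nonempty sets. It satisfies $\|A\|_\flat\le\|A\|_{\rm HS}\le\sqrt d\,\|A\|_\flat$, where HS denotes the Hilbert–Schmidt norm.

We identify a polynomial $Q(z)=\sum_k\langle Q_k,z^{\otimes k}\rangle$ with its symmetric coefficient tensors, and define its norms by summing over $k$. Symmetrization increases neither norm.

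## 3. Gaussianized Root Estimator

Fix $\eta,\gamma\in(0,1]$ and set
$$\rho=\sqrt{d/n},\qquad \varepsilon=n^{-\gamma/(2q)},\qquad \tau=\varepsilon/\rho,\qquad r=\lceil3q(q+2)/\gamma\rceil .$$
With $\Delta$ the Laplacian, measure the size of an observation by
$$\xi(\theta,X)=\max_{a+2l\le s-1}d^{-(a+1)/2-l}\,\|\nabla^a\Delta^l g(\theta,X)\|_{\rm HS}.$$
A *truncated average at $\theta$* is a sample average in which terms with $\xi(\theta,X_i)>\tau$ are replaced by zero.

The estimator has a pilot and $2r$ stages. The last stage receives $\lceil n/(1+\eta/2)\rceil$ observations. The others are divided into $2r$ batches of equal size $N_0$, one for the pilot and one for each earlier stage.

**Pilot.** Divide the pilot batch into $\lceil\log_2n\rceil+1$ equal parts. Starting at $\theta_{\rm init}$, take $\lceil\log_2n\rceil$ Newton steps, each using truncated averages of $g$ and $\nabla g$ from a fresh part. Call the result $\theta_0$. From the last part, form the truncated averages $\widehat H$ of $\nabla g$ and $\widehat\Sigma$ of $gg^\top$ at $\theta_0$. Set
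$$\widehat V=(1+\eta)\widehat H^{-1}\widehat\Sigma\widehat H^{-\top}.$$
If a part is empty or one of these matrices is singular, return $(\theta_{\rm init},I)$.

**One stage.** Use the coordinate $y=\sqrt n(\theta-\theta_0)$, in which the root is $y^*$. Let $\bar g(\cdot,X)$ be the Taylor polynomial of $g(\cdot,X)$ of degree $s-1$ at $\theta_0$, multiplied by $\mathbf 1\{\xi(\theta_0,X)\le\tau\}$. For a batch of size $N$, put
$$x_i(y)=-\frac{\sqrt n}{N}\,\widehat H^{-1}\bar g(\theta_0+y/\sqrt n,X_i).$$
Let $\kappa=1+K^4n/N_0$. The target covariance is $\Omega=\widehat V$ in the last stage and $\Omega=\kappa I$ before it. Write $\log_r(1+x)=\sum_{k=1}^r(-1)^{k-1}x^k/k$, and define polynomials in $z$ by
$$Q^{(0)}(y)=z\cdot y+\tfrac12z^\top\Omega z+\sum_{i=1}^N\log_r\big(1+z\cdot x_i(y)\big),\tag{1}$$
$$Q^{(j+1)}=-\frac{\kappa}{2(j+1)}\Big(\Delta_yQ^{(j)}+\sum_{a+b=j}\nabla_yQ^{(a)}\cdot\nabla_yQ^{(b)}\Big),\qquad Q^{[t]}=\sum_{j=0}^rt^jQ^{(j)}.\tag{2}$$
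On input $y$, the stage draws from the law $\pi_{Q^{[1]}(y)}$ of Section 4. This law behaves as though its cumulant generating function were $Q^{[1]}(y)$.

**Output.** Start from $y_0=0$, run the stages, and return $\widehat\theta=\theta_0+y_{2r}/\sqrt n$ with $\widehat V$.

Three observations motivate the construction; Appendix B makes them rigorous.

1. Since $\mathbb Ex_i(y^*)\approx0$, averaging $\exp Q^{(0)}(y^*)$ over the data formally gives the generating function of $\mathcal N(y^*,\Omega)$.
2. Recursion (2) makes $\exp Q^{[t]}$ an approximate solution of the backward heat equation. An input distributed as $\mathcal N(y^*,\kappa I)$ can therefore replace the unknown $y^*$.
3. The linear part of (1) is a Newton step. The stages contract, so they forget that the first input was not Gaussian.

## 4. Sampling Perspective

A polynomial of degree above two is never an exact cumulant generating function. The next lemma provides a substitute. It needs only small $\flat$-norms, while the Hilbert–Schmidt norms may diverge. This distinction is what permits $d\gg\sqrt n$.

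Fix $D\ge3$ and $\lambda\in(0,1)$. A polynomial $Q$ of degree at most $D$, with $Q(0)=0$, is *admissible* if
$$\lambda I\preceq2Q_2\preceq\lambda^{-1}I,\qquad \|Q_k\|_\flat\le\varepsilon^{1/2}\quad(k\ge3).$$
Admissible polynomials form a convex set.

**Lemma 4.1 (Cumulant sampler).** Let $d\le n$, with $n$ sufficiently large. For all $Q$ of degree at most $D$ with $Q(0)=0$, there are random vectors $Y(Q)$ with laws $\pi_Q$, built from one array of standard Gaussians, such that the following hold.

(a) If $Q$ is admissible and quadratic, then $\pi_Q=\mathcal N(Q_1,2Q_2)$.

(b) If $Q,Q'$ are admissible, then $\|Y(Q)-Y(Q')\|_{L^p}\le C_p\|Q-Q'\|_{\rm HS}$ for every $p<\infty$.

(c) Fix a measurable $f$ with $|f|\le1$. For a polynomial $U$, write
$$\pi_Q[U]=U(\nabla_y)\,\mathbb Ef(y+Y(Q))\big|_{y=0}.$$
Then $|\pi_Q[U]|\le C\|U\|_{\rm HS}$ for every $Q$, and $\pi_Q[U]$ is continuously differentiable in $Q$. At an admissible $Q$, its derivative in any direction $\dot Q$ satisfies
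$$\big|\partial_{\dot Q}\pi_Q[U]-\pi_Q[\dot QU]\big|\le Cn^{-q-2}\|\dot Q\|_{\rm HS}\|U\|_{\rm HS}.\tag{3}$$
At an arbitrary $Q$, (3) holds with $(1+\|Q\|_{\rm HS})^C$ in place of $n^{-q-2}$.

The constants depend only on $D,\lambda,q,\gamma$, and on $p$ or $\deg U$.

The estimator uses $D=r(r+1)$ and a sufficiently small constant $\lambda$.

## 5. Theoretical Properties

We state the upper bound, then the lower bound, and then the consequences for block medians.

### 5.1 Upper Bound

**Theorem 5.1.** Fix $q,s,K$ and $\eta,\gamma\in(0,1]$. There are $c,C>0$, depending only on these parameters, such that for all $n,d$ and all $(g,P)$ satisfying Assumption 2.1, the estimator of Section 3 obeys
$$\mathcal D+\mathbb P\big(\|\widehat V-(1+\eta)V\|>n^{-c}\big)\le Cn^\gamma\,\mathcal R_{n,d}.$$

### 5.2 Lower Bound

**Theorem 5.2.** Fix $q>2$, $s\ge2$, $L\ge1$ and $K\ge K_0(q,s)$. There is a constant $C$ such that, for all sufficiently large $n$ and all $2\le d\le n$, some function $g$ has the following property. For every randomized estimator $(\widehat\theta,\widehat V)$,
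$$\sup_P\Big\{\mathcal D+\mathbb P\big(\widehat V\text{ has an eigenvalue outside }[1/L,L]\big)\Big\}\ge\frac{\min(1,\mathcal R_{n,d})}{(\log n)^{C}}.$$
The supremum is over laws satisfying Assumption 2.1 with $\theta_{\rm init}=0$.

Suppose $d\asymp n^\alpha$. If $\alpha<1-1/\beta$, nearly efficient estimation with vanishing normality error is possible uniformly under Assumption 2.1. If $1-1/\beta<\alpha\le1$, it is impossible, even with any constant loss of efficiency.

### 5.3 Asymptotic Theory for the Median of Blocks

Let $n=km$ with $k$ odd, and run the estimator independently on $k$ blocks of size $m$. Fix a unit vector $u$. Put $\mu=u\cdot\theta^*$ and $\sigma^2=u^\top Vu$, and let $\widetilde\mu$ be the median of the values $u\cdot\widehat\theta_j$. Write $e_m=Cm^\gamma\mathcal R_{m,d}$ for the bound in Theorem 5.1.

**Corollary 5.3.** Suppose Assumption 2.1 holds and $m$ is sufficiently large.

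(a) Let an adversary inspect the block values and replace at most $\nu k$ of them. With probability at least $1-\delta$,
$$|\widetilde\mu-\mu|\le\sigma\sqrt{\frac{1+2\eta}{m}}\;\Phi^{-1}\Big(\frac12+\nu+e_m+\sqrt{\frac{\log(2/\delta)}{2k}}\Big),$$
provided the argument of $\Phi^{-1}$ is below one.

(b) Without contamination, if $k\to\infty$ and $\sqrt k\,e_m\to0$, then
$$\sqrt n(\widetilde\mu-\mu)/\sigma\Rightarrow\mathcal N\big(0,(1+\eta)\pi/2\big).$$

For fixed $d$, part (b) allows $k\le m^{\beta-1-3\gamma}$. Compare a deterministic block rule that ignores the order of the observations, as ARE does. On Bernoulli data, such a rule takes at most $m+1$ values, and so does the median of its outputs. Some mean in $[1/4,3/4]$ is at distance at least $1/(4m+8)$ from all these values. Uniform $\sqrt n$-consistency then forces $k=O(m)$.

## 6. Conclusion

Under Assumption 2.1, the exponent $\min(s,q-1)$ determines how nearly Gaussian a nearly efficient estimator can be, and up to which dimension. With enough moments and derivatives, the barrier at $d=\sqrt n$ disappears for the entire joint law.

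Several restrictions remain. The estimator uses $q,s,K$ and a starting point. It handles tensors of bounded but very large order, so it is not proposed as a practical training method. Infinite variance and dependent observations are not covered, and a block containing an adversarial point counts as corrupted. Removing the factor $n^\gamma$ is open.

## A. Related Work

### A.1 Normal Approximation and Robust Estimation

Portnoy (1988) and He and Shao (2000) study normality of classical estimators in growing dimension. For scalar functionals in the Gaussian shift model, Koltchinskii and Zhilova (2021), following Nemirovski (2000), identify the smoothness threshold $s>1/(1-\alpha)$ when $d=n^\alpha$. The same threshold appears here for a $d$-dimensional root, an unknown data law and total variation distance, alongside a second threshold caused by the tails.

Hall and Jing (1995) study uniform coverage error for a scalar mean, with higher-order accuracy over smooth distributions. Minsker (2019) proves the $\pi/2$ limit for median-of-means with $k=o(\sqrt n)$ under a third moment.

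### A.2 Reductions and Proof Techniques

Lou et al. (2024, 2025) construct total variation reductions between specified models, including from a scalar Gaussian observation to one whose mean is a nonlinear function of the original mean. Chen et al. (2026) sample accurately from Gaussian tilts using stochastic gradients. Their guarantees are governed by the Euclidean norm of the gradient noise and do not address efficiency.

Several ingredients below have earlier sources. Unbiased estimation through the backward heat equation goes back to Kolmogorov (1950). Adjusting cumulants by polynomial perturbations of a Gaussian is the Cornish–Fisher idea, used in several dimensions by Davie (2014). Lemma B.1 follows the input–output argument of Mingo and Speicher (2012), and Lemma B.5 uses Lindeberg's telescoping method. The lower bounds adapt fingerprinting (Bun et al., 2014) and Nemirovski's bump construction.

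## B. Technical Proofs

Write $a\lesssim b$ for $a\le C(\log n)^Cb$, with $C$ depending only on the fixed parameters. An event is *overwhelmingly likely* if it fails with probability $O(n^{-A})$ for every $A$. We use two published tools.

- **Matrix Bernstein** (Tropp, 2012). Let $Z_i$ be independent centered matrices of dimensions at most $n^C$. Suppose $\|Z_i\|\le b$, and both $\|\sum\mathbb EZ_iZ_i^\top\|$ and $\|\sum\mathbb EZ_i^\top Z_i\|$ are at most $v$. Then $\|\sum Z_i\|\lesssim\sqrt v+b$ with overwhelming probability.
- **Borell's inequality** (de la Peña and Giné, 1999, Chapter 3). If $Z$ is the norm of a vector-valued polynomial of degree at most $D$ in a Gaussian vector, then $\|Z\|_{L^p}\le C_Dp^D\|Z\|_{L^2}$ for $p\ge2$.

Combining the latter with the Paley–Zygmund inequality gives a constant $c_D>0$ such that
$$\mathbb P(Z>b)<c_D\quad\Longrightarrow\quad Z\lesssim b\ \text{ with overwhelming probability}.\tag{4}$$

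### B.1 Basic Properties of Tensor Networks

A *network* is a finite collection of tensors, called vertices, in which some pairs of legs at **different** vertices are contracted. These pairs are its edges. The remaining legs are *free*.

**Lemma B.1.**

(a) The HS norm of a network is at most the product of the HS norms of its vertices.

(b) Divide the free legs into inputs and outputs. Suppose the vertices can be ordered so that each has an input or an earlier neighbor, and each has an output or a later neighbor. Then the operator norm from inputs to outputs is at most the product of the vertices' $\flat$-norms.

(c) Suppose the network is connected, has at least two free legs, and has a free leg at every vertex. Then its $\flat$-norm is at most the product of the vertices' $\flat$-norms.

*Proof.* For (a), merge vertices one at a time along all their common edges, and apply Cauchy–Schwarz.

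For (b), apply the vertices in order. Up to permutations of legs, each acts as one of its matrix flattenings tensored with an identity.

For (c), fix nonempty sets of inputs and outputs, and let $S$ be the set of vertices with an input. List $S$ first, by decreasing distance to the set of vertices with an output. List the other vertices next, by increasing distance to $S$. A vertex of $S$ without an output has a later neighbor. Every vertex outside $S$ has an output and an earlier neighbor. Thus (b) applies. ∎

### B.2 Proof of Lemma 4.1

**Step 1 (an elementary sampler).** Let $T=(T_3,\dots,T_D)$, and let $G_0,\dots,G_{D-2}$ be independent standard Gaussian vectors. Define a symmetric matrix $\mathsf B$ by
$$B(G,z)=\sum_{k=3}^D\langle T_k,G_1\otimes\cdots\otimes G_{k-2}\otimes z\otimes z\rangle=\tfrac12z^\top\mathsf Bz .$$
Choose a smooth $\chi:\mathbb R\to[1/2,2]$ with bounded derivative and $\chi(x)=\sqrt{1+x}$ for $|x|\le1/2$. As a function of symmetric matrices, $\chi$ is smooth and Lipschitz in HS norm. Put
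$$Y^\circ(T)=G_1+\dots+G_{D-2}+\chi(\mathsf B)G_0 .$$

Until Step 4, suppose $\|T\|_\flat\le\delta$, where $\delta=C\varepsilon^{1/2}$. Wick's formula expresses $\mathbb E\operatorname{tr}\mathsf B^{2p}$ as a bounded sum of networks, each a cycle with additional edges. No edge joins a vertex to itself, because each $G_c$ occurs at most once at a vertex. Cut one edge of the cycle and order the vertices along it. Lemma B.1(b) gives $\mathbb E\operatorname{tr}\mathsf B^{2p}\le C_pd\,\delta^{2p}$. Hence $\|\mathsf B\|<1/2$ with overwhelming probability.

**Step 2 (integration by parts).** Let $\varphi$ satisfy $\sup\|\nabla^k\varphi\|_{\rm HS}\le C_k$ for all $k$. For a polynomial $\Gamma(G,z)$, write $\langle\Gamma\rangle=\mathbb E(\Gamma(G,\nabla)\varphi)(Y^\circ)$.

Fix a direction $\dot T$ with $\|\dot T\|_{\rm HS}=1$, and let $\dot B$ be $B$ formed from $\dot T$. Integrate out $G_0$. Differentiating the conditional covariance, and then using Gaussian integration by parts, gives
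$$\partial_{\dot T}\mathbb E\varphi(Y^\circ)\simeq\langle\dot B\rangle,\qquad
\langle G_c\cdot\Gamma'\rangle\simeq\big\langle z\cdot\Gamma'+\operatorname{div}_{G_c}\Gamma'+\Gamma'\cdot\nabla_{G_c}B\big\rangle\tag{5}$$
for vector-valued polynomials $\Gamma'$. The errors in (5) come only from the event $\|\mathsf B\|\ge1/2$. In every use below, the integrands have $L^2$ norm at most $n^C$ by Lemma B.1(a). The errors are therefore $O(n^{-A})$ for all $A$.

Start from $\dot B$ and repeatedly apply (5) to a leg carrying a Gaussian. That leg becomes a $z$-leg, joins a leg carrying the same Gaussian at another vertex, or joins a new vertex $T_k$. All resulting networks are connected. Each vertex has at least two $z$-legs and carries each $G_c$ at most once. Stop when a network has no Gaussian legs or has $J$ vertices, where $J$ is a constant to be chosen. The process terminates, since each operation adds a vertex or reduces the number of Gaussian legs.

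For a network $\Gamma$ with $J$ vertices, regarded as a tensor in its $z$-legs,
$$\mathbb E\|\Gamma(G)\|_{\rm HS}^2\le Cd\,\delta^{2(J-1)}.\tag{6}$$
To see this, join each $z$-leg to its twin in a second copy of $\Gamma$, and apply Wick's formula. Order the first copy by increasing distance from a chosen root, followed by the second copy in reverse order. Cut one of the edges between the two roots; at least one other remains. Lemma B.1(b) bounds the resulting $d\times d$ matrix, and taking its trace gives (6).

Let $D_v(\dot T;T)$ be the sum of the Gaussian-free networks with $v<J$ vertices. We have shown
$$\partial_{\dot T}\mathbb E\varphi(Y^\circ)=\Big\langle\sum_{v<J}D_v(\dot T;T)\Big\rangle+O(\sqrt d\,\delta^{J-1}).\tag{7}$$

**Step 3 (the correction is an exact derivative).** With $z$ added to every $G_c$, consider the formal power series in $\omega$
$$\langle\Gamma\rangle_\omega=\frac{\mathbb E\,\Gamma(G+z,z)e^{\omega B(G+z,z)}}{\mathbb E\,e^{\omega B(G+z,z)}}.$$
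It satisfies the second identity in (5) exactly, with $\omega B$ in place of $B$. The same expansion therefore identifies $D_v(\dot T;T)$ as the coefficient of $\omega^v$ in
$$\omega\langle\dot B\rangle_\omega=\partial_{\dot T}\log\mathbb Ee^{\omega B(G+z,z)}.$$
Thus $D_v(\dot T;T)$ is the derivative of a function homogeneous of degree $v$ in $T$. By Euler's identity, that function is $D_v(T;T)/v$. Also $D_1=\dot T$. The sum in (7) is consequently
$$\dot T+\partial_{\dot T}R(T),\qquad R(T)=\sum_{v=2}^{J-1}D_v(T;T)/v .$$
Every term of $R(T)$ has degree at least four in $z$. For $\|T\|_\flat\le1$,
$$\|R(T)\|_\flat\le C\|T\|_\flat^2,\qquad\|\partial_{\dot T}R(T)\|_{\rm HS}\le C\|T\|_\flat\|\dot T\|_{\rm HS}.\tag{8}$$
The first bound is Lemma B.1(c). For the second, regard $\dot T$ as a vector and apply the other vertices by increasing distance from it, as in Lemma B.1(b), with all $z$-legs as outputs.

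**Step 4 (cancelling the correction).** Set $T^{(1)}(z)=\sum_{k\ge3}\langle Q_k,(z/a)^{\otimes k}\rangle$ and $T^{(j+1)}=-R(T^{(j)})$. At each level, use a fixed degree bound $D_j$ and the corresponding elementary sampler and map $R$. Choose $a$ so that $a^2\sum_{j\le J}(D_j-1)=\lambda/4$.

Let $\chi_0$ be smooth and bounded, with bounded derivative, and equal to $\sqrt{x-\lambda/2}$ near $[\lambda,1/\lambda]$. Using independent Gaussians in all summands, define
$$Y(Q)=Q_1+\chi_0(2Q_2)G'+\tfrac{\sqrt\lambda}{2}G''+a\sum_{j=1}^JY^\circ(T^{(j)}).$$
Part (a) is immediate.

For admissible $Q$ and large $n$, (8) gives $\|T^{(j)}\|_\flat\le\delta$ and $\|\dot T^{(j)}\|_{\rm HS}\le C\delta^{j-1}\|\dot Q\|_{\rm HS}$. Part (b) follows from convexity, the Lipschitz property of $\chi$ and $\chi_0$, and repeated use of $\|MG\|_{L^p}\le C_p\|M\|_{\rm HS}$.

For (c), let $\bar f$ be $f$ smoothed by the $G''$ term. Orthogonality of Hermite polynomials gives $\sup\|\nabla^k\bar f\|_{\rm HS}\le\sqrt{k!}\,(4/\lambda)^{k/2}$, which proves the first bound. Apply (7) to each elementary summand, taking $\varphi$ to be $U(\nabla)\bar f$ averaged over the other summands and rescaled by $a$. The corrections telescope:
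$$\sum_{j=1}^J\big(\dot T^{(j)}+\partial_{\dot T^{(j)}}R(T^{(j)})\big)=\dot T^{(1)}-\dot T^{(J+1)}.$$
The linear and quadratic parts of $\dot Q$ are reproduced exactly. Choosing $J$ with $\sqrt n\,\varepsilon^{(J-1)/2}\le n^{-q-2}$ proves (3).

For arbitrary $Q$, Lemma B.1(a) gives $\|\dot T^{(j)}\|_{\rm HS}\le C(1+\|Q\|_{\rm HS})^C\|\dot Q\|_{\rm HS}$. Differentiating $Y(Q)$ directly gives the last assertion. ∎

### B.3 Truncated Sums and the Pilot

In proving Theorem 5.1, we may assume that $n$ is large and $n^\gamma\mathcal R_{n,d}\le1$. Put $\Lambda=\sqrt n(\tau^{1-q}+\rho^s)$. Then
$$n^{-q}\le\Lambda\le2n^{\gamma/2}\mathcal R_{n,d}\le1,\qquad \tau\ge n^{1/(2q)},\qquad\tau^{1-q}\le n^{-1/2}\le\rho\le\min(\varepsilon,1/\tau).$$
It suffices to prove an error bound $\lesssim\Lambda$. Also set $\varepsilon_1=\varepsilon+\tau^{2-q}$, which is polynomially small in $n$.

**Lemma B.2.** Consider at most $n$ i.i.d. tensors $A_i$ with $w$ legs. Suppose that, for some integer $p\ge w$ and all unit vectors $u_1,\dots,u_w$,
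$$\|A_i\|_{\rm HS}\lesssim\varepsilon^p,\qquad\|\langle A_i,u_1\otimes\dots\otimes u_w\rangle\|_{L^2}\lesssim n^{-w/2}\rho^{p-w}.$$
The following hold with overwhelming probability.

(a) If $w\ge2$, then $n\|\mathbb EA_1\|_\flat\lesssim\varepsilon^{p-2}$ and $\|\sum(A_i-\mathbb EA_i)\|_\flat\lesssim\varepsilon^{p-1}$. If $w=p=1$, then $|\sum(A_i-\mathbb EA_i)|\lesssim\sqrt d$.

(b) For a nonempty set $I$ of legs, let $A_i^I$ be the flattening with rows indexed by $I$. The matrix $\sum A_i^I(A_i^I)^\top$ has norm $\lesssim\varepsilon^{2p-2}$ and differs from its mean by $\lesssim\varepsilon^{2p-1}$.

*Proof.* A tensor with $j$ legs and unit HS norm is a sum of rank-one tensors of total norm at most $d^{(j-1)/2}$: expand all legs but one in a basis. Hence
$$n\|\mathbb EA_1^I(A_1^I)^\top\|\lesssim n\,d^{w-1}n^{-w}\rho^{2(p-w)}=\rho^{2p-2}.$$
Similarly, $n\|\mathbb EA_1\|_\flat\lesssim\rho^{p-2}$ when $w\ge2$. When $w=p=1$, we have $n\mathbb E|A_1|^2\lesssim d$. Apply matrix Bernstein to $A_i^I$ and to $A_i^I(A_i^I)^\top$, after centering. For the latter, $b\lesssim\varepsilon^{2p}$ and $v\lesssim\varepsilon^{2p}\rho^{2p-2}$. ∎

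**Lemma B.3.** With overwhelming probability,
$$|\theta_0-\theta^*|\lesssim\rho,\qquad\|\widehat H-H\|\lesssim\varepsilon,\qquad\|\widehat V-(1+\eta)V\|\lesssim\varepsilon_1 .$$

*Proof.* Fix $\theta$ with $|\theta-\theta^*|\le1$. Minkowski's inequality gives $\|\xi(\theta,X)\|_{L^q}\le C$, so truncation removes probability $O(\tau^{-q})$. By Hölder's inequality in each direction, it changes the means of $g$ and $\nabla g$ by $O(\tau^{1-q})$, and that of $gg^\top$ by $O(\tau^{2-q})$.

Apply Lemma B.2 to the truncated versions of $g/\sqrt n$ and $\nabla g/n$. Each pilot part has size of order $n/\log n$. The truncated averages of $g$, $\nabla g$ and $gg^\top$ therefore have errors $\lesssim\rho$, $\lesssim\varepsilon$ and $\lesssim\varepsilon_1$, respectively.

The map $\nabla F$ is $K$-Lipschitz. If the current error $e$ is at most $1/(8K^2)$, the estimated Jacobian has inverse norm at most $2K$. The next error is at most
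$$2K\big(Ke/2+o(1)\big)e+C(\log n)^C\rho\le e/2+C(\log n)^C\rho.$$
Iteration gives the first claim. The others follow because $\nabla F$ and $\mathbb Egg^\top$ are Lipschitz. ∎

From now on, condition on a pilot satisfying Lemma B.3. In particular, $|y^*|\lesssim\sqrt d$.

### B.4 Bounds on the Stage Polynomials

Give the tensor $W_{k,a,l}(y)=\nabla_y^a\Delta_y^lQ^{(0)}_k(y)$ the *weight* $p=k+a+2l$. Only boundedly many of these tensors are nonzero. Let $\mathsf S(y)$ be the maximum of:

- $\varepsilon^{-p/3}\|W_{k,a,l}\|_\flat$, over $k\ge1$ and $k+a\ge2$, excluding $(k,a,l)=(2,0,0)$;
- $n^{-1}\varepsilon^{-p}|W_{1,0,l}|$, over $l\ge1$;
- $\varepsilon_1^{-1}\|\sum_ix_ix_i^\top-(n/N)V\|$.

Thus $\mathsf S$ is the norm of a vector-valued polynomial in $y$ of bounded degree. Call $y$ *regular* if $\mathsf S(y)\lesssim1$.

**Lemma B.4.**

(a) Fix a segment whose endpoints have norm $\lesssim\sqrt d$. Except with probability $\lesssim\Lambda$ over the batch, all its points are regular.

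(b) If $y$ is regular and $t\in[0,1]$, then $Q^{[t]}(y)$ is admissible, and
$$\|u\cdot\nabla_yQ^{[t]}\|_{\rm HS}\lesssim\varepsilon^{2/3}|u|,\qquad\|\partial_tQ^{[t]}\|_{\rm HS}\lesssim n,\tag{9}$$
$$\Big\|\partial_tQ^{[t]}+\frac\kappa2\big(\Delta_yQ^{[t]}+\nabla_yQ^{[t]}\cdot\nabla_yQ^{[t]}\big)\Big\|_{\rm HS}\lesssim n^{-q-1}.\tag{10}$$

*Proof of (a).* By Lagrange interpolation along the segment, it suffices to treat one fixed point $y$. The point $\theta=\theta_0+y/\sqrt n$ satisfies $|\theta-\theta_0|\lesssim\rho$.

Let $\bar\xi$ be the size $\xi$ computed from $\bar g$ at $\theta$. Expanding about $\theta_0$ gives $\bar\xi\le\tau+\zeta$ with $\|\zeta\|_{L^q}\lesssim\rho$. Hence
$$n\,\mathbb P(\bar\xi>2\tau)\lesssim n(\rho/\tau)^q\le n\tau^{-2q}\le\Lambda .\tag{11}$$
We may therefore multiply each $x_i$ and its derivatives at $y$ by $\mathbf 1\{\bar\xi(X_i)\le2\tau\}$. Each *factor* $\nabla^a\Delta^lx_i(y)$ then satisfies Lemma B.2, with $w=a+1$ and $p=a+1+2l$. Indeed, its HS norm is $O(\tau\rho^p)=O(\varepsilon^p)$, and each Laplacian is a sum of $d$ directional derivatives.

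The moment comparisons used in Lemma B.3 give
$$\|I+N\mathbb E\nabla x_1\|\lesssim\varepsilon,\qquad\|N\mathbb Ex_1x_1^\top-(n/N)V\|\lesssim\varepsilon_1 .$$
With Lemma B.2, these bound $W_{1,1,0}$ and the last term of $\mathsf S$. For the other tensors with $k=1$ and $a\ge1$, use Lemma B.2(a) and $p-2\ge p/3$. For $W_{1,0,l}$, use the triangle inequality.

Now let $k\ge2$ and $p\ge3$. By the Leibniz rule, $W_{k,a,l}$ is a bounded linear combination of sums $\sum_i\Gamma_i$. Here $\Gamma_i$ is a network of $k$ factors from observation $i$, with total weight $p$ and a free leg at every factor.

Split the free legs into two nonempty sets, and test against tensors $\mathsf u,\mathsf u'$ of unit HS norm. There are distinct factors $A_i,A_i'$ meeting $\mathsf u,\mathsf u'$, respectively; let their weights be $p_1,p_2$. Contract each with its test tensor along all common legs. Lemma B.1(a), Cauchy–Schwarz and Lemma B.2(b) give
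$$\sum_i|\langle\Gamma_i,\mathsf u\otimes\mathsf u'\rangle|\lesssim\varepsilon^{p-p_1-p_2}\sum_i\|A_i\circ\mathsf u\|_{\rm HS}\|A_i'\circ\mathsf u'\|_{\rm HS}\lesssim\varepsilon^{p-2}.\tag{12}$$
This proves (a).

*Proof of (b).* By induction from (2), each coefficient tensor of $Q^{(j)}$ is a bounded linear combination of connected networks with vertices $W_{k,a,l}$. The number of edges plus the number of Laplacians within vertices is $j$. Every vertex has a $z$-leg.

Suppose $j\ge1$. A network with $h\ge2$ free legs has total weight $2j+h$, so Lemma B.1(c) bounds its $\flat$-norm by $\lesssim\varepsilon^{(2j+h)/3}$. A network with one free leg is the single vertex $W_{1,0,j}$. In either case, the HS norm is $\lesssim n\varepsilon^{2j/3}$.

It follows that $\|Q_k^{[t]}\|_\flat\lesssim\varepsilon$ for $k\ge3$, and that $2Q_2^{[t]}=\Omega-(n/N)V+o(1)$. Since $K^{-3}I\preceq V\preceq K^4I$, the choices of $\Omega$ and $N$ give admissibility for a small constant $\lambda$.

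The tensor $\nabla_yQ^{[t]}$ consists of such networks, now including $j=0$, with one additional free leg. Taking that leg as the input proves the first bound in (9). The second follows from the HS bounds above.

By (2), the expression in (10) contains only networks with more than $r$ edges and Laplacians. Its norm is $\lesssim n\varepsilon^{2r/3}\le n^{-q-1}$. ∎

### B.5 One Stage Preserves Normality

**Lemma B.5.** If the input of a stage has law $\mathcal N(y^*,\kappa I)$ and is independent of its batch, then the output is within total variation distance $\lesssim\Lambda$ of $\mathcal N(y^*,\Omega)$.

*Proof.* Fix $|f|\le1$ and use the notation of Lemma 4.1.

**Step 1 (removing the input noise).** Put $y_t=y^*+\sqrt{\kappa t}\,G$. For a fixed batch, $\sup_{t\le1}\mathsf S(y_t)$ is the norm of a vector-valued polynomial in $G$. Apply Lemma B.4(a), Fubini's theorem, Markov's inequality and (4). Outside a set of batches of probability $\lesssim\Lambda$, all $y_t$ are regular with overwhelming probability over $G$. Fix such a batch.

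Because $\bar g$ is truncated, all coefficients of $Q^{[t]}(y)$ are at most $n^C$. By the last part of Lemma 4.1(c), irregular values of $G$ contribute $O(n^{-A}t^{-1/2})$ below, for every $A$.

Let $\psi(t)=\mathbb E_G\pi_Q[1]$, where $Q=Q^{[t]}(y_t)$. By (3) and (9),
$$\psi'(t)=\mathbb E_G\pi_Q\Big[\partial_tQ+\tfrac12\sqrt{\kappa/t}\;G\cdot\nabla_yQ\Big]+O(n^{-q}t^{-1/2}).$$
Integrate by parts in each coordinate $G_\alpha$, and apply (3) with $\dot Q=U=\partial_{y_\alpha}Q$. This yields
$$\psi'(t)=\mathbb E_G\pi_Q\Big[\partial_tQ+\frac\kappa2(\Delta_yQ+\nabla_yQ\cdot\nabla_yQ)\Big]+O(n^{-q}t^{-1/2}).$$
By (10), $|\psi(1)-\psi(0)|=O(n^{-q})$. Here $\psi(0)=\pi_{Q^{(0)}(y^*)}[1]$.

**Step 2 (removing the data noise).** Write $x_i=x_i(y^*)$. At a cost $\lesssim\Lambda$, apply the additional truncation in (11), so that $|x_i|\le C\varepsilon$. Put
$$h_i=\log_r(1+z\cdot x_i),\qquad \widetilde Q^{\,i}=z\cdot y^*+\tfrac12z^\top\Omega z+\sum_{j\le i}h_j .$$
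With overwhelming probability, every $\widetilde Q^{\,i}$ is admissible. Indeed, (12) also bounds partial sums, and the quadratic coefficients decrease monotonically in $i$.

On this event, integrate (3) along the segment from $\widetilde Q^{\,i-1}$ to $\widetilde Q^{\,i}$, successively with $U=1,h_i,\dots,h_i^r$. The polynomial $\sum_{j\le r}h_i^j/j!$ differs from $1+z\cdot x_i$ only by powers of $z\cdot x_i$ above $r$. Thus
$$\pi_{\widetilde Q^{\,i}}[1]=\pi_{\widetilde Q^{\,i-1}}[1+z\cdot x_i]+O(n^{-q-2}+\varepsilon^{r+1}).$$
Off the event, both sides are bounded by a constant. Since $x_i$ is independent of $\widetilde Q^{\,i-1}$, taking expectations and summing gives
$$\big|\mathbb E\pi_{\widetilde Q^{N}}[1]-\pi_{\widetilde Q^{0}}[1]\big|\lesssim N|\mathbb Ex_1|+n^{-q}.$$
The identity $F(\theta^*)=0$, Taylor's theorem and Hölder's inequality give
$$N|\mathbb Ex_1|\lesssim\sqrt n\big(|\theta_0-\theta^*|^s+\tau^{1-q}\big)\lesssim\Lambda .$$
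Finally, $\pi_{\widetilde Q^0}=\mathcal N(y^*,\Omega)$ by Lemma 4.1(a). ∎

### B.6 Proof of Theorem 5.1

Alongside the actual chain $y_j$, run a chain $y_j'$ started from an independent $y_0'\sim\mathcal N(y^*,\kappa I)$. Use the same batches and Gaussian arrays for both.

There are boundedly many stages, so Lemma B.5 shows that every $y_j'$ is within total variation distance $\lesssim\Lambda$ of its Gaussian target. The final target is $\mathcal N(y^*,\widehat V)$. In particular, all $|y_j'|\lesssim\sqrt d$, except with probability $\lesssim\Lambda$.

Suppose $|y_j|,|y_j'|\lesssim\sqrt d$. The segment joining them is independent of the next batch. By Lemma B.4, except with probability $\lesssim\Lambda$, both stage polynomials are admissible and
$$\|Q^{[1]}(y_j)-Q^{[1]}(y_j')\|_{\rm HS}\lesssim\varepsilon^{2/3}|y_j-y_j'|.$$
Lemma 4.1(b) and Markov's inequality then give
$$|y_{j+1}-y_{j+1}'|\le\varepsilon^{1/2}|y_j-y_j'|$$
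with overwhelming probability. This also keeps $|y_{j+1}|\lesssim\sqrt d$, so the argument iterates.

At the last stage, the two polynomials differ in HS norm by $\lesssim\sqrt d\,\varepsilon^{r}\le n^{-q}$. Integrating Lemma 4.1(c) between them bounds the total variation distance between the conditional output laws by $\lesssim n^{-q}$.

Thus, given any pilot satisfying Lemma B.3, $y_{2r}$ is within $\lesssim\Lambda$ of $\mathcal N(y^*,\widehat V)$. Return to the coordinate $\theta$ and average over the pilot, using convexity of total variation. Lemma B.3 also gives the assertion about $\widehat V$. The logarithmic factors are absorbed by $n^{\gamma/2}$. ∎

## C. Proofs for the Lower Bound and the Median Results

### C.1 Proof of Theorem 5.2

Let $\ell=\log n$, and let $e$ denote the supremum in the theorem. For each allowed $P$, the law of $\sqrt n(\widehat\theta-\theta^*)$ is within $e$ of a mixture of centered Gaussians whose covariances have eigenvalues in $[1/L,L]$. Since $\mathcal R_{n,d}=\sqrt n\max(\rho^{q-1},\rho^s)$, it suffices to give one construction for each term.

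**Step 1 (heavy tails).** Take $g=\theta-X$, and set
$$h=\ell^3/\rho,\qquad p=\min\{(h\ell)^{-q},(h\sqrt n)^{-1}\},\qquad b=\sqrt n\,ph .$$
Then $\min(1,\sqrt n\rho^{q-1})\lesssim b\le1$. Draw $w\sim\mathcal N(0,I/d)$, and then independent $v_1,\dots,v_M\sim\mathcal N(w,I)$ with average $\bar v$. Let
$$P=(1-p)\,\mathcal N(0,I)+p\operatorname{Unif}\{hv_1,\dots,hv_M\}.$$
Take $M$ to be a sufficiently large fixed power of $n$. Except with probability $O(n^{-q})$,
$$|w|\le\ell,\qquad\max_j|v_j|\le3\ell\sqrt d,\qquad|\bar v-w|\le n^{-q},\qquad\sup_{|u|=1}\frac1M\sum_j|u\cdot v_j|^q\le(2\ell)^q .$$
For the last bound, apply Chebyshev's inequality entrywise to an empirical moment tensor of even order at least $q$. On this event, $P$ satisfies Assumption 2.1 and $\sqrt n\theta^*=b\bar v$.

Put $Y=\sqrt n\,\widehat\theta$ and $e'=e+n^{-q}$. Since $\mathbb E\min(1,|w|)$ is bounded below uniformly in $d$, the Gaussian approximation gives
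$$\mathbb P(w\cdot Y>0)\ge\tfrac12+cb-Ce'.\tag{13}$$
It also gives, except with probability $Ce'$,
$$\max_j|v_j\cdot Y|\le C\ell^2|Y|.\tag{14}$$
If $d\le\ell^2$, this follows from the bound on $|v_j|$. If $d>\ell^2$, each approximating Gaussian satisfies $|Y|\ge c\sqrt d$ and $\max_j|v_j\cdot Y|\le C\ell^2\sqrt d$ with overwhelming probability.

At a cost $n^2/M\le n^{-q}$, we may assume that the rare observations are drawn without replacement. Let $R$ be their number and $S$ the sum of their vectors $v_j$. Condition on the observations, which of them are rare, and the estimator's randomness. Then
$$w\sim\mathcal N\big(S/(d+R),\ I/(d+R)\big).$$
If (14) holds for the observed vectors, the conditional probability of $w\cdot Y>0$ is at most $1/2+CR\ell^2/\sqrt d$. Since $\mathbb ER/\sqrt d=np/\sqrt d=b/\ell^3$,
$$\mathbb P(w\cdot Y>0)\le\tfrac12+Cb/\ell+Ce'.$$
Comparison with (13), using $n^{-q}=o(b)$, gives $e\ge c'b$.

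**Step 2 (limited smoothness).** Write $\theta=(a,t)\in\mathbb R^{d-1}\times\mathbb R$. We first choose $\delta$ with $\rho\lesssim\delta$, a $\delta$-separated set of points $a_j$, and weights $c_j$ with $\sum|c_j|=1$. For $P_j=\mathcal N((a_j,0),I)$, they will satisfy
$$\Big\|\sum_jc_jP_j^{\otimes n}\Big\|_{L^1}\le e^{-\ell^2/4}.\tag{15}$$

If $d-1\ge\ell^2$, take $\delta=(48K^2)^{-1}\sqrt{(d-1)/n}$ and a maximal $\delta$-separated subset of the ball of radius $3\delta$. It has $M\ge3^{d-1}$ points. Give them independent random weights $\pm1/M$. By Cauchy–Schwarz relative to $\mathcal N(0,I)^{\otimes n}$, the expected left side of (15) is at most
$$M^{-1/2}\exp(9n\delta^2/2)\le\exp(-(d-1)/4).$$
Fix signs attaining this bound.

If $d-1<\ell^2$, let $J=\lceil\ell^2\rceil$ and $\delta=1/(J\sqrt n)$. Place $a_j$ at $j\delta$ on the first axis, with $c_j=(-1)^j\binom Jj2^{-J}$ for $0\le j\le J$. The left side of (15) is the norm of a $J$th finite difference of a Gaussian density. It is at most $(\sqrt n\delta/2)^J\sqrt{J!}\le2^{-J}$.

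Choose a smooth $\phi$ with $\phi(0)=1$ that vanishes on $[1/4,\infty)$. For $X=(X',X'')$, define
$$f(a)=\delta^s\sum_j\operatorname{sign}(c_j)\,\phi\big(|a-a_j|^2/\delta^2\big),\qquad g(\theta,X)=\big(a-X',\ t-f(a)-X''\big).$$
The bumps do not overlap, so the directional derivatives of $f$ through order $s$ are bounded by a constant depending only on $s$. Each $P_j$ satisfies Assumption 2.1, with root $(a_j,\operatorname{sign}(c_j)\delta^s)$.

The Gaussian approximation for the last coordinate gives
$$\sum_jc_j\big(\mathbb P_j(\widehat\theta_d>0)-\tfrac12\big)\ge c\min(1,\sqrt n\delta^s)-e .$$
By (15), the left side is smaller than every power of $1/n$. Hence $\min(1,\sqrt n\rho^s)\lesssim e$. ∎

### C.2 Proof of Corollary 5.3

For large $m$, the covariance bound in Theorem 5.1 implies $\widehat V\preceq(1+2\eta)V$.

For (a), let $x$ be the claimed radius. Each uncorrupted block value is at most $\mu+x$ with probability at least $1/2+\nu+\sqrt{\log(2/\delta)/(2k)}$. By Hoeffding's inequality, more than $(1/2+\nu)k$ original values are at most $\mu+x$, except with probability $\delta/2$. A majority remains after contamination. The lower tail is symmetric.

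For (b), fix $x\in\mathbb R$. Theorem 5.1 gives
$$\mathbb P\big(u\cdot\widehat\theta_j\le\mu+x\sigma/\sqrt n\big)=\frac12+\frac{x+o(1)}{\sqrt{2\pi(1+\eta)k}}+O(e_m).$$
The median is at most $\mu+x\sigma/\sqrt n$ exactly when a majority of the block values are. By the central limit theorem for binomial variables, this probability tends to $\Phi\big(x\sqrt{2/(\pi(1+\eta))}\big)$. ∎
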